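\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Gradient Descent in Continuous Time:\\
Sharp Rates Beyond the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

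\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent in continuous time (SGDCT) fits a parametric drift to the observed path of an ergodic diffusion. Sirignano and Spiliopoulos proved a central limit theorem for it at rate $T^{-1/2}$ and remarked that Brownian noise permits nothing faster. We show that faster rates occur, and we determine the best one for each model. We assume stationary data, smooth coefficients, a non-redundant parametrization, a strongly convex objective and a stability condition. Over deterministic learning rates with integral at least one and small $L^2$ norm, the best error at time $T$, uniformly over initial conditions near the minimizer, has order exactly $T^{-1/2}$, $T^{-1}$ or $T^{-3/2}$. All three orders occur. The last two occur precisely when the parameter derivatives of the model are gradients of functions that are harmonic for the fitted diffusion, which forces the model to be misspecified. In that case the lower bound $T^{-3/2}$ holds for every initial condition and every deterministic learning rate with integral at least one, however large or irregular it is.
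\end{abstract}

\section{Introduction}

Stochastic gradient descent in continuous time (SGDCT) was introduced by Sirignano and Spiliopoulos \cite{SS17} to learn the drift of a diffusion while the diffusion is being observed. The data $X_t\in\R^m$ satisfy
\begin{equation}
dX_t=f^*(X_t)\,dt+dW_t,
\end{equation}
where $f^*$ is unknown. Given a model $f(x,\theta)$ and a learning rate $\alpha_t\ge0$, the parameter $\theta_t\in\R^k$ follows
\begin{equation}\label{sgd}
d\theta_t=\alpha_t\nabla_\theta f(X_t,\theta_t)\big(dX_t-f(X_t,\theta_t)\,dt\big).
\end{equation}
As in the proofs of \cite{SS20}, we take the diffusion matrix to be the identity. Let $\pi$ be the invariant law of $X$, and let a bar denote the average over $\pi$. The algorithm seeks a minimizer $\theta^*$ of $\bar g$, where $g(x,\theta)=\frac12|f(x,\theta)-f^*(x)|^2$. The model need not contain $f^*$.

For strongly convex $\bar g$ and $\alpha_t=C_\alpha/(C_0+t)$ with $C_\alpha$ large, it is shown in \cite{SS20} that $\theta_t-\theta^*$ is $O(t^{-1/2})$ in every $L^p$, and that $\sqrt t(\theta_t-\theta^*)$ has a Gaussian limit with covariance $\bar\Sigma$. Section 6 of that paper adds that no faster rate is possible, because the variance of $W_t$ grows linearly. We ask how far the rate can in fact be improved.

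The Brownian motion enters \eqref{sgd} twice:
\[
d\theta_t=-\alpha_t\nabla\bar g(\theta_t)\,dt
+\underbrace{\alpha_t\big(\nabla\bar g(\theta_t)-\nabla_\theta g(X_t,\theta_t)\big)dt}_{\text{through the data}}
+\underbrace{\alpha_t\nabla_\theta f(X_t,\theta_t)\,dW_t}_{\text{directly}} .
\]
Over long times the last two terms have the same size, and they can cancel. Take $f^*(x)=-\tanh x$ and $f(x,\theta)=\theta$. This model satisfies all the assumptions of the strongly convex theorems in \cite{SS20}. At $\theta^*=0$ the two terms add up to $\alpha_t\,dX_t$, and $X_t$ has bounded variance. We will see that for $C_\alpha>3/2$ the variable $t\theta_t$ has a logistic limit law, and that multiplying $\alpha_t$ by $1-t/T$ lowers the error at time $T$ to order $T^{-3/2}$. This does not contradict the theorems of \cite{SS20}, since $\bar\Sigma=0$ here.

\subsection{Contributions of this paper}

We assume throughout that the data are stationary, the coefficients are smooth with polynomial growth, the Hessian of $\bar g$ at $\theta^*$ is positive definite, and no parameter is redundant at $\theta^*$ (Condition \ref{local}). Learning rates are scalar and deterministic, and may depend on the horizon $T$.

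\begin{enumerate}
\item We show that $\bar\Sigma=0$ exactly when the rows of $\nabla_\theta f(\cdot,\theta^*)$ are gradients of harmonic functions of the fitted diffusion (Proposition \ref{char}). We call such a fit \emph{harmonic}. A correctly specified fit is never harmonic.

\item Assume also strong convexity and a stability condition (Condition \ref{global}), and let $C_\alpha$ be large. For a harmonic fit we find the limit law of $t(\theta_t-\theta^*)$. If moreover an explicit vector $\beta$ vanishes, a tapered learning rate attains $T^{-3/2}$ (Theorem \ref{upper}).

\item For a harmonic fit, no learning rate with $\int_0^T\alpha\ge1$ improves on $T^{-3/2}$, from any initial condition. For a non-harmonic fit the same holds with $T^{-1/2}$, outside an explicit \emph{resonant} class in which the assertion can fail (Theorem \ref{universal}). These bounds need no global convexity, and no bound on the size or regularity of $\alpha\in L^2(0,T)$.

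\item Under both conditions, consider learning rates with $\int_0^T\alpha\ge1$ and $\int_0^T\alpha^2$ below a small constant. The best error, uniformly over initial conditions in a ball around $\theta^*$, has order exactly $T^{-\gamma}$ (Theorem \ref{exact} and Corollary \ref{tri}), where
\begin{equation}\label{gamma}
\gamma=\begin{cases}
1/2&\text{if the fit is not harmonic,}\\
1&\text{if the fit is harmonic and }\beta\ne0,\\
3/2&\text{if the fit is harmonic and }\beta=0.
\end{cases}
\end{equation}
\end{enumerate}

The lower bounds are the main part of the work. They hold for each model separately. In the harmonic case they cannot be deduced from an information inequality, because $\theta^*$ does not move when the law of the data changes. Nor does the usual Poisson equation method apply, since it differentiates $\alpha$. We split $\alpha$ into a slow and a fast part. The fast part creates noise and the slow part creates bias. We then show that the nonlinear terms are too small to cancel either one.

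\subsection{Literature Review}

Convergence of SGDCT was proved in \cite{SS17} and the central limit theorem in \cite{SS20}. Bourguin, Dhama and Spiliopoulos \cite{BDS} recently obtained Wasserstein rates in that theorem. These results describe the error at scale $t^{-1/2}$.

The closest earlier result on faster rates is due to Chen, Devraj, Bu\v{s}i\'c and Meyn \cite{CDBM}. For a linear recursion with additive Markovian noise and step size $1/n$, they expand the error covariance as $n^{-1}\Sigma+n^{-2}\Sigma_2+o(n^{-2})$. This gives an error $O(1/n)$ when $\Sigma=0$. We use their device of subtracting the telescoping part of the noise from the iterate, which rests on the Poisson decomposition of M\'etivier and Priouret (see \cite{BMP}). Faster rates are also known when the noise is replaced by deterministic probing signals \cite{LM22}.

The vector $\beta$ is the analogue of the bias caused by Markovian noise in discrete time. That bias has been studied for constant and power-law step sizes \cite{BJNNW,HCX,LM24}. Theorem \ref{exact} shows that for a harmonic fit it cannot be removed by any schedule in our class, including oscillating ones.

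Lower bounds over all step-size sequences, and gaps between known and unknown horizons, appear in \cite{GKKN,JNN,LCW}. They concern hard instances built with independent noise. The instance-dependent minimax bounds of \cite{MPWB} for Markovian data are at scale $T^{-1/2}$. To our knowledge the harmonic criterion, the $T^{-3/2}$ barrier and the classification \eqref{gamma} are new.

\subsection{Organization of Paper}

Section \ref{S:main} gives the assumptions and results. Section \ref{S:dec} splits the learning rate and states two lemmas. The three theorems are proved in Sections \ref{S:upper}, \ref{S:univ} and \ref{S:exact}, and Section \ref{S:ex} gives examples. The lemmas are proved in Appendix \ref{A:prelim} and Proposition \ref{char} in Appendix \ref{A:char}.

\section{Main Results}\label{S:main}

We write $|\cdot|$ for Euclidean and operator norms. The norms of $L^p(\PP)$, $L^2(\pi)$ and $L^2(I)$, for a time interval $I$, are $\|\cdot\|_p$, $\|\cdot\|_\pi$ and $\|\cdot\|_I$. A function is \emph{centered} if its average over $\pi$ is zero. Set
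\[
\hat f=f(\cdot,\theta^*),\qquad F=\nabla_\theta f(\cdot,\theta^*),\qquad
G=-\nabla_\theta g(\cdot,\theta^*)=F(f^*-\hat f),\qquad M=\nabla^2_\theta g(\cdot,\theta^*).
\]
Thus $F(x)$ is a $k\times m$ matrix, and $H=\bar M$ is the Hessian of $\bar g$ at $\theta^*$. The generators of the true and the fitted diffusions are
\[
\cL=\tfrac12\Delta+f^*\cdot\nabla,\qquad \hL=\tfrac12\Delta+\hat f\cdot\nabla .
\]

\begin{condition}\label{local}
\begin{enumerate}
\item The functions $f^*$ and $f$ are smooth, they and each of their derivatives grow at most polynomially, and $x\cdot f^*(x)\to-\infty$ as $|x|\to\infty$. The process $X$ is stationary.
\item $\nabla\bar g(\theta^*)=0$ and $H$ is positive definite.
\item For every $u\ne0$ the function $u^\top F$ is not identically zero.
\end{enumerate}
\end{condition}

We take $X$ to be defined for all real times and adapted to a filtration $(\cF_t)$ for which $W$ is a Brownian motion. The initial condition $\theta_0$ is $\cF_0$-measurable. A \emph{learning rate on $[0,T]$} is any deterministic nonnegative $\alpha\in L^2(0,T)$. If the solution of \eqref{sgd} explodes, we put $|\theta_t|=\infty$ from then on.

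Let $v:\R^m\to\R^k$ be the centered solution of $\cL v=G$ with polynomial growth (see Appendix \ref{A:semi}), and define
\[
\bar h=\int(F-\nabla v)(F-\nabla v)^\top d\pi,\qquad \beta=-\int Mv\,d\pi .
\]
The limiting covariance in \cite{SS20} is\footnote{The sign of $v$ is the one used in the proof in \cite[Section 4]{SS20}. The term $I/2$ follows the correction noted in \cite{BDS}.}
$\bar\Sigma=C_\alpha^2\int_0^\infty e^{-s(C_\alpha H-I/2)}\,\bar h\,e^{-s(C_\alpha H-I/2)}ds$.
It vanishes if and only if $\bar h=0$.

\begin{definition}
The fit is \emph{harmonic} if $F=\nabla\phi$ for some $\phi:\R^m\to\R^k$ with $\hL\phi=0$. It is \emph{resonant} if $u^\top F=\nabla\phi$ for some $u\neq0$ and some scalar $\phi$ with $\hL\phi=\mu\phi$, where $\mu>0$.
\end{definition}

\begin{proposition}\label{char}
Under Condition \ref{local} the following are equivalent.
\begin{enumerate}
\item[(i)] $\bar h=0$.
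\item[(ii)] The fit is harmonic.
\item[(iii)] The point $\theta^*$ remains a critical point of the objective when $f^*$ is replaced by any other drift satisfying Condition \ref{local}.1.
\end{enumerate}
A harmonic fit is not resonant. If $x\cdot\hat f(x)\to-\infty$, and in particular if $\hat f=f^*$, then the fit is neither harmonic nor resonant.
\end{proposition}

The next condition is needed only for the upper bounds.

\begin{condition}\label{global}
\begin{enumerate}
\item $\bar g$ is strongly convex with constant $C>0$.
\item For some $K,q<\infty$ we have $|\nabla_\theta f(x,\theta)|\le K(1+|x|^q+|\theta|)$ and $\theta\cdot\nabla_\theta g(x,\theta)\ge-K(1+|x|^q)$.
\end{enumerate}
\end{condition}

Given Condition \ref{local}, this follows from the recurrence, growth and convexity assumptions of \cite{SS20}. It also holds for every model that is affine in $\theta$. Indeed, if $f=f_0+F^\top\theta$, then $\nabla^2\bar g=H$ everywhere, and
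$\theta\cdot\nabla_\theta g=|F^\top\theta|^2+F^\top\theta\cdot(f_0-f^*)\ge-\frac14|f_0-f^*|^2$.

\begin{theorem}\label{upper}
Assume Conditions \ref{local} and \ref{global}. Let $\theta_0$ be bounded, $C_0>0$ and $1\le p<\infty$.
\begin{enumerate}
\item If the fit is harmonic and $\alpha_t=C_\alpha/(C_0+t)$ with $CC_\alpha>1$, then as $t\to\infty$
\[
t(\theta_t-\theta^*)-C_\alpha v(X_t)\longrightarrow C_\alpha^2(C_\alpha H-I)^{-1}\beta\quad\text{in }L^p .
\]
In particular $t(\theta_t-\theta^*)$ converges in law to $C_\alpha v(X_0)+C_\alpha^2(C_\alpha H-I)^{-1}\beta$.
\item For any fit, if $\alpha_t=\frac{C_\alpha}{C_0+t}\big(1-\frac tT\big)$ on $[0,T]$ with $CC_\alpha>3/2$, then
\[
\|\theta_T-\theta^*\|_p\le KT^{-\gamma}\qquad\text{for all }T\ge1,
\]
with $\gamma$ as in \eqref{gamma}. The constant $K$ depends on $\theta_0$ only through a bound on $|\theta_0|$.
\end{enumerate}
\end{theorem}

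The first lower bound covers all learning rates and all initial conditions.

\begin{theorem}\label{universal}
Assume Condition \ref{local} and that the fit is not resonant. Let $\gamma_0=3/2$ if the fit is harmonic and $\gamma_0=1/2$ otherwise. There is $c>0$ such that for all $1\le\ell\le T$, every learning rate on $[0,T]$ and every $\theta_0$,
\[
\PP\left(|\theta_T-\theta^*|\ge c\,\ell^{-\gamma_0}\min\Big\{1,\int_{T-\ell}^T\alpha_t\,dt\Big\}\right)\ge c .
\]
\end{theorem}

The choice $\ell=T$ gives the barriers $T^{-1/2}$ and $T^{-3/2}$. The choice $\ell=1$ shows that knowledge of the horizon matters. If $\alpha$ is one locally square integrable schedule on $[0,\infty)$ with $\int_0^\infty\alpha=\infty$, then $\min\{1,\int_{t-1}^t\alpha\}$ is not integrable in $t$. Hence, for a non-resonant fit,
\begin{equation}\label{anytime}
\int_0^\infty\E|\theta_t-\theta^*|\,dt=\infty .
\end{equation}
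So no such schedule improves the exponent $1$ in the first part of Theorem \ref{upper}.

The second lower bound identifies the exponent in all three cases, resonant fits included. It is restricted to learning rates of small $L^2$ norm, and it starts the algorithm at the minimizer.

\begin{theorem}\label{exact}
Assume Condition \ref{local} and let $\theta_0=\theta^*$. There are $\eta,c>0$ such that
\[
\PP\big(|\theta_T-\theta^*|\ge cT^{-\gamma}\big)\ge c
\]
for every $T\ge1$ and every learning rate in the class
$\mathcal A_T=\big\{\alpha:\int_0^T\alpha\ge1,\ \int_0^T\alpha^2\le\eta^2\big\}$.
\end{theorem}

The tapered learning rate of Theorem \ref{upper} lies in $\mathcal A_T$ when $C_0\ge C_\alpha^2/\eta^2$ and $T$ is large. The two theorems therefore match.

\begin{corollary}\label{tri}
Under Conditions \ref{local} and \ref{global}, for every $1\le p<\infty$ and all large $T$,
\[
cT^{-\gamma}\le\inf_{\alpha\in\mathcal A_T}\ \sup_{|\theta_0-\theta^*|\le1}\|\theta_T-\theta^*\|_p\le KT^{-\gamma}.
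\]
\end{corollary}

In the proofs, $K$ and $c$ are positive constants whose values may vary, and $\Pi$ is a function of the form $K(1+|x|^2)^q$. They may depend on $f^*$, $f$, $\theta^*$ and the order of a moment, but never on $T$. Outside Section \ref{S:upper} they do not depend on $\alpha$ or $\theta_0$ either.

\section{Decomposition of the Error}\label{S:dec}

Fix a learning rate on $[0,T]$ and extend it by zero to $\R$. Put $Y_t=\theta_t-\theta^*$ and $\Phi_{t,r}=\exp(-H\int_r^t\alpha)$. With the parameter frozen at $\theta^*$, the update direction in \eqref{sgd} is
\[
dS_t=G(X_t)\,dt+F(X_t)\,dW_t=dv(X_t)+(F-\nabla v)(X_t)\,dW_t .
\]
For a harmonic fit $\bar h=0$, so $dS_t=dv(X_t)$. We split $\alpha=a+b$ and define a noise process $\Xi$ as follows:
\begin{align*}
\text{non-harmonic fit:}&\quad a_t=0,&b_t&=\alpha_t,&d\Xi_t&=dS_t;\\
\text{harmonic fit:}&\quad a_t=\int_t^Te^{t-r}\alpha_r\,dr,&b_t&=\alpha_t-a_t=-a_t',&d\Xi_t&=dS_t+v(X_t)\,dt .
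\end{align*}
Let $Z_t=Y_t-a_tv(X_t)$. Since $a_T=0$, we have $Z_T=Y_T$. In both cases
\begin{equation}\label{Z}
dZ_t=b_t\,d\Xi_t+\alpha_t\big(-M(X_t)Y_t+Q_t\big)dt+\alpha_tD_t\,dW_t,
\end{equation}
where the Taylor remainders are
\[
Q_t=-\nabla_\theta g(X_t,\theta_t)-G(X_t)+M(X_t)Y_t,\qquad D_t=\nabla_\theta f(X_t,\theta_t)-F(X_t).
\]

The first lemma linearizes \eqref{Z} on any interval where $\alpha$ has integral at most one.

\begin{lemma}\label{window}
Assume Condition \ref{local}. There are constants $\delta,K,K_p>0$ with the following property. Let $I=[s,t]\subset[0,T]$ satisfy $\int_I\alpha\le1$, and let $\tau$ be a stopping time with values in $I$. Put
\[
\eps=\|\alpha\|_I,\qquad N=\|b\|_I,\qquad A=\max_I a,
\]
and define the remainder $\mathsf e$ by
\begin{equation}\label{expand}
Z_t=\Phi_{t,\tau}Z_\tau+\int_\tau^t\Phi_{t,r}\,a_r^2\beta\,dr+\int_\tau^t\Phi_{t,r}\,b_r\,d\Xi_r+\mathsf e .
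\end{equation}
There is a random variable $\Gamma\ge1$, with $\|\Gamma\|_p\le K_p$ for all $p<\infty$, such that the two integrals in \eqref{expand} are bounded by $KA$ and $\Gamma N$ respectively. Moreover, with $\rho=|Z_\tau|+A+\Gamma N$,
\[
|\mathsf e|\le K\rho\,(\rho+\Gamma\eps)\qquad\text{on the event }\{\rho+\Gamma\eps\le\delta\}.
\]
\end{lemma}

The second lemma says that no deterministic weight can filter out the noise $\Xi$.

\begin{lemma}\label{noise}
Assume Condition \ref{local}. Fix a unit vector $u$, with $u^\top\bar hu>0$ if the fit is not harmonic. For $I=(s,T]$ with $-\infty\le s<T$ and deterministic $w\in L^2(I)$, let $\xi=\int_Iw_r\,d(u\cdot\Xi_r)$. Then $\E\xi=0$ and $\|\xi\|_4\le K\|w\|_I$. Furthermore:
\begin{enumerate}
\item If $s=-\infty$, then $\|\xi\|_2\ge c\|w\|_I$.
\item If $s$ is finite and the fit is not resonant, then $\PP(|\xi-\zeta|\ge c\|w\|_I)\ge c$ for every $\cF_s$-measurable $\zeta$.
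\end{enumerate}
The constants do not depend on $I$, $w$ or $\zeta$.
\end{lemma}

If $\bar h\ne0$, any orthonormal basis contains a vector with $u^\top\bar hu>0$. We may therefore always take $u$ to be an eigenvector of $H$.

\section{Proof of the upper bounds}\label{S:upper}

We prove Theorem \ref{upper}. Both learning rates have the form $\alpha_t=\frac{C_\alpha}{C_0+t}(1-t/T)$ with $1\le T\le\infty$. Put $\nu=CC_\alpha>1$. Uniformly in $T$ and in $0\le s\le t\le T$,
\begin{equation}\label{sched}
\alpha_t\le\frac K{1+t},\qquad|\alpha_t'|\le\frac K{(1+t)^2},\qquad
|\Phi_{t,s}|\le e^{-C\int_s^t\alpha}\le K\Big(\frac{1+s}{1+t}\Big)^{\nu}.
\end{equation}
Let $p\ge2$. The first two steps recover the $L^p$ rate of \cite{SS20}, by their method, for these schedules and under Condition \ref{global}.

\medskip\noindent\emph{Step 1: moments.}
By It\^o's formula and Condition \ref{global}.2, the drift of $|\theta_t|^p$ is at most $K|\theta_t|^{p-2}(\alpha_t\Pi(X_t)+\alpha_t^2|\theta_t|^2)$. Localization and Gronwall's lemma show that $\theta$ does not explode and has finite moments. By H\"older's inequality, $y_t=\|\theta_t\|_p^2$ satisfies $y'\le K\alpha+K\alpha^2y$ wherever it is positive. Hence $y_t\le K\log(2+t)$.

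\medskip\noindent\emph{Step 2: the rate $t^{-1/2}$.}
Let $V(\cdot,\theta)$ be the centered solution of $\cL V=\nabla_\theta g-\nabla\bar g$, and put $\tilde Y_t=Y_t+\alpha_tV(X_t,\theta_t)$. It\^o's formula gives
\[
d\tilde Y_t=-\alpha_t\nabla\bar g(\theta^*+\tilde Y_t)\,dt+(1+t)^{-2}J_t\,dt+(1+t)^{-1}\tilde J_t\,dW_t,
\]
where $|J_t|$ and $|\tilde J_t|$ are bounded by polynomials in $|X_t|$ and $|\theta_t|$. By strong convexity and H\"older's inequality, $\tilde y_t=\|\tilde Y_t\|_p^2$ satisfies
\[
\tilde y_t'\le-2C\alpha_t\tilde y_t+K(1+t)^{-2}\big(\|\tilde Y_t\|_p\|J_t\|_p+\|\tilde J_t\|_p^2\big)
\]
wherever it is positive. By Step 1 the last bracket is at most $K\log^K(2+t)$. With \eqref{sched} this shows that all moments of $\tilde Y_t$, and so of $\theta_t$, are bounded in time. The bracket is therefore bounded, and a second application gives
\begin{equation}\label{half}
\|Y_t\|_p\le K(1+t)^{-1/2}.
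\end{equation}
This settles the non-harmonic case.

\medskip\noindent\emph{Step 3: harmonic fits.}
The function $\alpha$ is Lipschitz on $[0,\infty)$, and $b_r=-\int_0^\infty e^{-x}\alpha'_{r+x}dx$. Thus $a_r\le K/r$ and $|b_r|\le K/r^2$. For $t\ge1$, partition $[1,t]$ at the distinct points $s_i=\max\{1,te^{-i/C_\alpha}\}$. On $[s_{i+1},s_i]$ we have
\[
\int\alpha\le1,\qquad\eps\le Ks_i^{-1/2},\qquad A\le Ks_i^{-1},\qquad N\le Ks_i^{-3/2}.
\]
Apply Lemma \ref{window} there with $\tau=s_{i+1}$, and call the remainder $\mathsf e_i$. By \eqref{half} and Markov's inequality, the event in the lemma fails with probability $O(s_i^{-n})$ for every $n$. By \eqref{expand}, all moments of $\mathsf e_i$ are bounded. Consequently
$\|\mathsf e_i\|_p\le K(\|Z_{s_{i+1}}\|_{2p}+s_i^{-1})s_i^{-1/2}$.
Iterating \eqref{expand} yields
\begin{equation}\label{boot}
\Big\|Z_t-\int_1^t\Phi_{t,r}\,a_r^2\beta\,dr\Big\|_p
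\le Kt^{-\nu}+K\sum_i\Big(\frac{s_i}t\Big)^{\nu}s_i^{-1/2}\big(\|Z_{s_{i+1}}\|_{2p}+s_i^{-1}\big).
\end{equation}
The integral on the left is $O(1/t)$. Inserting \eqref{half} on the right gives $\|Z_t\|_p\le K/t$ for all $p$. Inserting this improved bound, we find that the right side is $o(1/t)$, and that it is $O(t^{-3/2})$ when $\nu>3/2$. Taking $t=T$ proves the second part of the theorem.

For the first part, $T=\infty$ and $ta_t\to C_\alpha$. Substituting $r=tx$ and using dominated convergence,
\[
t\int_1^t\Phi_{t,r}\,a_r^2\,dr\longrightarrow C_\alpha^2\int_0^1x^{C_\alpha H-2I}dx=C_\alpha^2(C_\alpha H-I)^{-1}.
\]
Since $tY_t=tZ_t+ta_tv(X_t)$, the claim follows from \eqref{boot}. \qed

\section{Proof of the lower bound for arbitrary learning rates}\label{S:univ}

We prove Theorem \ref{universal}. The argument looks only at a final interval on which the algorithm moves little. Whatever happened earlier cannot cancel the noise that arrives there.

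Let $\eta\in(0,1)$ be a small constant, to be fixed below. Let $s$ be the smallest point of $[T-\ell,T]$ with $\int_s^T(\alpha+\alpha^2)\le\eta^2$. Put $I=[s,T]$, and let $\eps,N,A$ be as in Lemma \ref{window}. The definition of $a$ and Young's convolution inequality give
\[
A\le\eta,\qquad\int_Ia\le\eta,\qquad\|a\|_I\le\eps\le\eta,\qquad N\le2\eta .
\]

\medskip\noindent\emph{Step 1: the size of $N$.}
If $s=T-\ell$, then $\int_{T-\ell}^T\alpha\le\sqrt\ell\,\eps$. Otherwise $\eta^2=\int_I\alpha+\eps^2\le2\sqrt\ell\,\eps$. For a non-harmonic fit, $N=\eps$. For a harmonic fit, $a_r=\int_r^Tb$, so $\|a\|_I\le\ell N$ and $\eps\le2\ell N$. In all cases
\[
N\ge\frac{\eta^2}4\,\ell^{-\gamma_0}\min\Big\{1,\int_{T-\ell}^T\alpha\Big\}.
\]
It remains to prove that $\PP(|Z_T|\ge cN)\ge c$. We may assume $N>0$.

\medskip\noindent\emph{Step 2: the slow part is controlled by $N$.}
We claim that
\begin{equation}\label{nash}
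A(A+\eps)\le5\eta N .
\end{equation}
This is an inequality of Gagliardo--Nirenberg type, and it is trivial unless the fit is harmonic. In that case $a_T=0$ and $\|a'\|_I=N$. Integrating the derivatives of $a^2$ and $a^{3/2}$ gives
\[
A^2\le2\|a\|_IN\le2\eta N,\qquad A^{3/2}\le\tfrac32\Big(\int_Ia\Big)^{1/2}N .
\]
Hence $A\|a\|_I\le A^{3/2}(\int_Ia)^{1/2}\le\frac32\eta N$. Since $A\eps\le A\|a\|_I+AN$, we obtain \eqref{nash}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $u$ be an eigenvector of $H$ to which Lemma \ref{noise} applies, with eigenvalue $\lambda$, and put
\[
\xi=u\cdot\int_s^T\Phi_{T,r}\,b_r\,d\Xi_r=\int_s^Te^{-\lambda\int_r^T\alpha}\,b_r\,d(u\cdot\Xi_r).
\]
The weight has $L^2$ norm at least $e^{-\lambda}N$. So there is $c_1\in(0,1)$, independent of $\eta$, such that
\begin{equation}\label{anti}
\PP(|\xi-\zeta|<c_1N)\le1-c_1\qquad\text{for every $\cF_s$-measurable }\zeta .
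\end{equation}

Let $\delta$ be as in Lemma \ref{window}; the lemma remains true if $\delta$ is decreased. Let $\tau$ be the first time in $I$ at which $|Z|\le\delta/2$, with $\tau=T$ if there is none. Take $\Gamma$ from the lemma. Its moments are bounded uniformly, so there is a constant $L\ge1$, independent of $\eta$ and $\delta$, with $\PP(\Gamma>L)\le c_1/2$. Consider the event
\[
\Omega_1=\{\Gamma\le L,\ |Z_T|<c_1N/2\}.
\]
If $\eta$ is small in terms of $\delta$ and $L$, then on $\Omega_1$ we have $|Z_\tau|\le\delta/2$ and $\rho+\Gamma\eps\le\delta$. Solve \eqref{expand} for $Z_\tau$, using $|\Phi_{T,\tau}^{-1}|\le e^{|H|}$. This gives $\rho\le K(A+LN)+K\delta\rho$. We fix $\delta$ so that $K\delta\le1/2$, and get
\[
\rho\le2K(A+LN)\qquad\text{on }\Omega_1 .
\]
For small $\eta$ this forces $|Z_\tau|<\delta/2$, and so $\tau=s$ by continuity. By \eqref{nash}, on $\Omega_1$,
\[
|\mathsf e|\le KL^2\big(A(A+\eps)+N(2A+N+\eps)\big)\le KL^2\eta N .
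\]
Fix $\eta$ so small that also $KL^2\eta\le c_1/2$. Then \eqref{expand} shows that $|\xi-\zeta|<c_1N$ on $\Omega_1$, where
\[
\zeta=-u\cdot\Big(\Phi_{T,s}Z_s+\int_s^T\Phi_{T,r}\,a_r^2\beta\,dr\Big)
\]
if $|Z_s|\le\delta$, and $\zeta=0$ otherwise. This variable is $\cF_s$-measurable, so $\PP(\Omega_1)\le1-c_1$ by \eqref{anti}. Therefore $\PP(|Z_T|\ge c_1N/2)\ge c_1/2$. \qed

\section{Proof of the exact exponent}\label{S:exact}

We prove Theorem \ref{exact}. If $\gamma=3/2$, it follows from Theorem \ref{universal} with $\ell=T$, since a harmonic fit is not resonant. In the other two cases we follow the whole trajectory. This is needed because a bias created near time $T$ might be offset by an error prepared earlier.

Choose a unit eigenvector $u$ of $H$, with eigenvalue $\lambda$, such that $u^\top\bar hu>0$ if $\gamma=1/2$ and $u\cdot\beta\ne0$ if $\gamma=1$. Let $\alpha\in\mathcal A_T$, with $\eta$ to be chosen small. Define
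\[
w_r=e^{-\lambda\int_r^T\alpha},\qquad
\cB=\int_0^Tw_ra_r^2\,dr,\qquad
\cN=\|wb\|_{(-\infty,T]},\qquad
\xi=\int_{-\infty}^Tw_rb_r\,d(u\cdot\Xi_r).
\]
The linear approximation to $u\cdot Y_T$ is $(u\cdot\beta)\cB+\xi$. Recall that $\cB=0$ when $\gamma=1/2$. By Lemma \ref{noise}, this variable has second moment at least $c(\cB+\cN)^2$ and fourth moment at most $K(\cB+\cN)^4$. The Paley--Zygmund inequality gives $c_1>0$, independent of $\eta$, with
\begin{equation}\label{PZ}
\PP\big(|(u\cdot\beta)\cB+\xi|\ge c_1(\cB+\cN)\big)\ge c_1 .
\end{equation}
We show that the nonlinear terms cannot cancel this quantity.

\medskip\noindent\emph{Step 1: a discrete recursion.}
Let $n=\lceil\int_0^T\alpha\rceil$ and $\kappa=n^{-1}\int_0^T\alpha\in[\frac12,1]$. Choose $T=t_0>t_1>\dots>t_n=0$ so that $\alpha$ has integral $\kappa$ on each $I_j=[t_{j+1},t_j]$, and put $z_j=Z_{t_j}$. For $j<n$, let $\eps_j,N_j,A_j,\Gamma_j,\rho_j,\mathsf e_j$ be the quantities of Lemma \ref{window} on $I_j$ with $\tau=t_{j+1}$, and let $B_j=\int_{I_j}a^2$.

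For $r<0$ we have $a_r=a_0e^r$ and $b_r\,d\Xi_r=-d(a_rv(X_r))$. Since $Y_0=0$,
\begin{equation}\label{init}
z_n=-a_0v(X_0)=\int_{-\infty}^0b_r\,d\Xi_r .
\end{equation}
Put $\eps_n=B_n=0$, $N_n=\|b\|_{(-\infty,0]}=a_0/\sqrt2$ and $\Gamma_n=1+\sqrt2|v(X_0)|$, so that $|z_n|\le\Gamma_nN_n$. Finally let $d_j=B_j+N_j$ for $0\le j\le n$.

From $\int\alpha^2\le\eta^2$ we get $A_j\le\eta$, $B_j\le\eta^2$ and $\sum_j(\eps_j^2+N_j^2)\le5\eta^2$. By Chebyshev's inequality, the event
\[
\Omega_0=\{\Gamma_j(\eps_j+N_j)\le\sqrt\eta\ \text{ for all }0\le j\le n\}
\]
has probability at least $1-K\eta$.

Let $\lambda_0$ be the least eigenvalue of $H$ and $K_0=2/(1-e^{-\lambda_0/2})$. On $\Omega_0$ we have $|z_n|\le K_0\sqrt\eta$. If $|z_{j+1}|\le K_0\sqrt\eta$ and $\eta$ is small, then the event in Lemma \ref{window} holds on $I_j$, and
\[
|z_j|\le e^{-\lambda_0/2}K_0\sqrt\eta+\sqrt\eta+K\eta\le K_0\sqrt\eta .
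\]
By induction, on $\Omega_0$ the lemma applies to every $I_j$, and $|z_j|\le K_0\sqrt\eta\le1$ for all $j$.

\medskip\noindent\emph{Step 2: the remainders are superlinear.}
For small $\eta$ we have $d_j\le1$, and
\begin{equation}\label{epsA}
\eps_j\le\sqrt{B_j}+N_j\le2d_j^{1/2},\qquad A_j\le Kd_j^{3/4}.
\end{equation}
The second bound needs proof only for a harmonic fit. There $\int_{I_j}a\ge\kappa-A_j\ge\frac14$, so $\min_{I_j}a\le4B_j$ and $A_j^2\le(4B_j)^2+2\sqrt{B_j}N_j$.

Thus $\rho_j\le|z_{j+1}|+K\Gamma_jd_j^{3/4}$. Using $|z|\,\Gamma d^{1/2}\le|z|^{3/2}+\Gamma^3d^{3/2}$, we obtain on $\Omega_0$
\begin{equation}\label{super}
|\mathsf e_j|\le K\rho_j(\rho_j+\Gamma_j\eps_j)\le K\big(|z_{j+1}|^{3/2}+\Gamma_j^3d_j^{5/4}\big).
\end{equation}
In particular $z_j=e^{-\kappa H}z_{j+1}+y_j$, where
\begin{equation}\label{input}
|y_j|\le KB_j+\Gamma_jN_j+|\mathsf e_j|\le K\Gamma_j^3d_j+K\eta^{1/4}|z_{j+1}| .
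\end{equation}

\medskip\noindent\emph{Step 3: control of the trajectory from both ends.}
Fix $p\in(1,\frac54]$ such that $\lambda/p$ is not an eigenvalue of $H$. Put $\tilde z_j=e^{-\lambda\kappa j/p}z_j$ and $\tilde y_j=e^{-\lambda\kappa j/p}y_j$. On the eigenspace of an eigenvalue $\lambda'$, the recursion reads
\[
\tilde z_j=e^{-\kappa(\lambda'-\lambda/p)}\tilde z_{j+1}+\tilde y_j .
\]
We argue as in the Lyapunov--Perron method. If $\lambda'>\lambda/p$, iterate from $j=n$. If $\lambda'<\lambda/p$, solve for $\tilde z_{j+1}$ and iterate from $j=0$. Either way the iteration is a uniform contraction, and Young's convolution inequality gives
\[
\|\tilde z\|_{\ell^p}\le K\big(|z_0|+|\tilde z_n|+\|\tilde y\|_{\ell^p}\big).
\]
For small $\eta$, the last term of \eqref{input} can be absorbed into the left side. Hence on $\Omega_0$
\begin{equation}\label{perron}
\sum_{j=0}^ne^{-\lambda\kappa j}|z_j|^p\le K|z_0|^p+K\cW,
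\qquad\text{where}\quad\cW=\sum_{j=0}^ne^{-\lambda\kappa j}\,\Gamma_j^4\,d_j^{\,p}.
\end{equation}
Now project \eqref{expand} on $u$, iterate, and use \eqref{init}:
\[
u\cdot z_0=(u\cdot\beta)\cB+\xi+\sum_{j<n}e^{-\lambda\kappa j}\,u\cdot\mathsf e_j .
\]
By \eqref{super} and \eqref{perron}, the sum has absolute value at most $K|z_0|^p+K\cW$. Since $z_0=Y_T$ and $|z_0|\le1$,
\begin{equation}\label{key}
|(u\cdot\beta)\cB+\xi|\le K_1|Y_T|+K_1\cW\qquad\text{on }\Omega_0,
\end{equation}
with $K_1$ independent of $\eta$.

\medskip\noindent\emph{Step 4: conclusion.}
We claim that
\begin{equation}\label{EW}
\E\cW\le K\eta^{p-1}(\cB+\cN).
\end{equation}
On $I_j$ the weight $w$ is comparable to $e^{-\lambda\kappa j}$, and for negative times it equals $e^{-\lambda\kappa n}$. Since $B_j\le\eta$, it follows that $\sum_je^{-\lambda\kappa j}B_j^p\le K\eta^{p-1}\cB$. It also follows that $N_j\le K\min\{\eta,\cN e^{\lambda\kappa j}\}$. Define the real number $j_*$ by $\cN e^{\lambda\kappa j_*}=\eta$. Summing two geometric series,
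\[
\sum_je^{-\lambda\kappa j}N_j^p\le K\cN^p\sum_{j\le j_*}e^{(p-1)\lambda\kappa j}+K\eta^p\sum_{j>j_*}e^{-\lambda\kappa j}\le K\eta^{p-1}\cN .
\]
This proves \eqref{EW}.

By Markov's inequality we can fix $\eta$ so small that $\Omega_0^c$ and $\{K_1\cW>c_1(\cB+\cN)/2\}$ each have probability at most $c_1/4$. Then \eqref{PZ} and \eqref{key} give
\[
\PP\Big(|Y_T|\ge\frac{c_1}{2K_1}(\cB+\cN)\Big)\ge\frac{c_1}2 .
\]
Finally, $\frac12\le\kappa\le\sqrt T\,\eps_0$. If $\gamma=1/2$, then $\cN\ge e^{-\lambda}\eps_0\ge cT^{-1/2}$. If $\gamma=1$, then \eqref{epsA} gives $\cB+\cN\ge e^{-\lambda}d_0\ge e^{-\lambda}\eps_0^2/4\ge cT^{-1}$. \qed

\section{Convergence Analysis and Insights}\label{S:ex}

Proposition \ref{char} and Theorem \ref{universal} confirm the remark in \cite{SS20} whenever the fitted drift is itself confining. In that case no deterministic learning rate with integral at least one beats $T^{-1/2}$. The examples below realize the other cases. They are affine in $\theta$ and satisfy both conditions.

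\begin{example}[Rate $T^{-3/2}$]
Let $f^*(x)=-\tanh x$ and $f(x,\theta)=\theta$. Then $\pi(dx)=\frac12\cosh^{-2}(x)\,dx$, $\theta^*=0$, $v(x)=x$ and $M=1$. So the fit is harmonic and $\beta=0$. For $\alpha_t=C_\alpha/(C_0+t)$ with $C_\alpha>1$, the variable $t\theta_t/C_\alpha$ converges in law to the logistic distribution $\pi$. The optimal error at a known horizon has order $T^{-3/2}$.

More generally, let $f(x,\theta)=\sum_i\theta_i\nabla\phi_i(x)$, where $\phi_1,\dots,\phi_k$ are harmonic polynomials on $\R^m$ with linearly independent gradients. The fit at $\theta^*=0$ is harmonic for every admissible $f^*$. If $f^*$ and all the $\phi_i$ are odd, then $\pi$ is symmetric and $Mv$ is odd, so $\gamma=3/2$.
\end{example}

The scalar example explains the two fast exponents. With $w_r=\alpha_r\Phi_{T,r}$ and $\theta_0=0$ we have $\theta_T=\int_0^Tw\,dX$. For smooth $\alpha$ this equals $\alpha_TX_T-w_0X_0-\int_0^Tw'X\,dr$. The first term produces the logistic limit, and tapering removes it. What remains is essentially an estimate of the slope of a linear trend in stationary noise, a problem whose classical rate is $T^{-3/2}$.

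\begin{example}[Rate $T^{-1}$]
Let $m=k=1$, $F(x)=2+\tanh x$ and $f(x,\theta)=\theta F(x)-F'(x)/(2F(x))$. With $\theta^*=0$, any primitive $\phi$ of $F$ satisfies $\hL\phi=0$. So the fit is harmonic for every admissible $f^*$. Both $M=F^2$ and $v$ are strictly increasing, so $\beta=-\mathrm{Cov}_\pi(F^2,v)<0$ and $\gamma=1$.
\end{example}

\begin{example}[Resonance]
Let $f^*(x)=-\tanh x$ and $f(x,\theta)=x+\theta$. Then $\theta^*=0$, and $\phi(x)=x$ satisfies $\hL\phi=\phi$. The learning rate $\alpha_t=1/(2e^t-1)$ has integral $\log2$ and solves $\alpha'=-\alpha-\alpha^2$. Starting from $\theta_0=X_0$, the solution of \eqref{sgd} is $\theta_t=\alpha_tX_t$, which tends to zero exponentially fast. So Theorem \ref{universal} is false without the assumption of non-resonance.
\end{example}

The fast rates do not mean that more is learned about $f^*$. By Proposition \ref{char} they occur exactly when $\theta^*$ would be a critical point whatever the data were. Unusually fast convergence of SGDCT is therefore a symptom of a misspecified model.

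\section{Conclusion}

Under Conditions \ref{local} and \ref{global}, the best rate of SGDCT over the class $\mathcal A_T$ is $T^{-1/2}$, $T^{-1}$ or $T^{-3/2}$, and the quantities $\bar h$ and $\beta$ decide which. For non-resonant fits with $\gamma=1/2$ or $\gamma=3/2$, the rate remains optimal among all deterministic learning rates with integral at least one. For $\gamma=1$ we have proved optimality only when $\int\alpha^2$ is small. Without that restriction our lower bound in this case is $T^{-3/2}$, and we do not know whether large learning rates can exploit the gap.

\appendix

\section{Preliminary Estimates}\label{A:prelim}

\subsection{Semigroup and Poisson bounds}\label{A:semi}

Let $P_t$ be the semigroup of $X$. We use the following result of Veretennikov \cite{Ver}; see also \cite{PV}. If $f^*$ is locally bounded and $x\cdot f^*(x)\to-\infty$, then there is a unique invariant law $\pi$, it has all moments, and for every $p$ and $n$ there is a function $\Pi$ with
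\[
\sup_t\E_x|X_t|^p\le\Pi(x),\qquad\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\Pi(x)(1+t)^{-n}.
\]
Under Condition \ref{local}, ellipticity shows that $\pi$ has a smooth positive density. For smooth centered $h$ of polynomial growth we deduce
\begin{equation}\label{semi}
|P_th(x)|\le\Pi(x)(1+t)^{-2},\qquad|\nabla P_th(x)|\le\Pi(x)\,t^{-1/2}(1+t)^{-1}.
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality. The second follows from the first by the interior gradient estimate for $\partial_t-\cL$, on a parabolic cylinder of radius $\frac12\min\{\sqrt t,1/\Pi(x)\}$. Here $\Pi\geq 1$ is chosen to dominate $|f^*|$ on the unit ball around $x$.

Thus $-\int_0^\infty P_th\,dt$ is the unique centered solution of $\cL V=h$ with polynomial growth. It is smooth and its gradient grows polynomially. If $h$ depends smoothly on $\theta$, with polynomial bounds, the same holds for the $\theta$-derivatives of $V$, by differentiation under the integral.

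\begin{lemma}\label{fluct}
Let $h$ be smooth, centered and of polynomial growth. Let $I=[s,t]$, let $w\in L^2(I)$ be deterministic, and put $U_r(x)=\int_r^tw_{r'}P_{r'-r}h(x)\,dr'$. Then
$|U_r|+|\nabla U_r|\le\tilde w_r\Pi$ for a deterministic $\tilde w$ with $\|\tilde w\|_I\le K\|w\|_I$, and
\begin{equation}\label{mart}
\int_s^rw_{r'}h(X_{r'})\,dr'=U_s(X_s)-U_r(X_r)+\int_s^r\nabla U_{r'}(X_{r'})\,dW_{r'} .
\end{equation}
For each term of \eqref{mart}, the supremum of its modulus over $r\in I$ has $L^p$ norm at most $K_p\|w\|_I$.
\end{lemma}

\begin{proof}
Take $\tilde w_r=\int_0^{t-r}|w_{r+x}|\,x^{-1/2}(1+x)^{-1}dx$, and use \eqref{semi} and Young's convolution inequality. For smooth $w$, \eqref{mart} is It\^o's formula, since $\partial_rU+\cL U=-wh$. The general case follows by approximation.

By Cauchy--Schwarz, $|U_s|\le\|w\|_I\Pi$. The Burkholder--Davis--Gundy and Minkowski inequalities bound the supremum of the stochastic integral by $K\|\tilde w\|_I$ in $L^p$. Since $U_t=0$, we get $\|\int_Iwh(X)\|_p\le K\|w\|_I$. The same bound holds on every subinterval of $I$. For $p>2$, Kolmogorov's continuity criterion in the clock $\int_s^rw^2$ then bounds the supremum of the left side of \eqref{mart}. The bound for $U_r(X_r)$ follows from the identity.
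\end{proof}

\subsection{Proof of Lemma \ref{window}}

In this proof $\Gamma$ denotes a random variable, at least $1$, whose moments are bounded independently of $\alpha$, $I$, $\tau$ and $\theta_0$. It is enlarged finitely many times. We omit the argument $X_r$ of $M$, $v$, $F$, $U$ and $\Pi$.

Since $\int_I\alpha\le1$, integration by parts gives, for any continuous semimartingale $J$,
\begin{equation}\label{ibp}
\Big|\int_\tau^r\Phi_{r,r'}\,dJ_{r'}\Big|\le K\sup_{[\tau,r]}|J-J_\tau| .
\end{equation}
Write $d\Xi=h\,dr+F\,dW$, where $h$ is $G$ or $G+v$ and is centered. By \eqref{ibp}, Lemma \ref{fluct} and the Burkholder--Davis--Gundy inequality, $|\int_\tau^r\Phi_{r,\cdot}\,b\,d\Xi|\le\Gamma N$ for all $r\in[\tau,t]$.

For a harmonic fit, $\int_Ia=\int_I\alpha+a_t-a_s\le1+A$. Hence $\int_Ia^2\le A(1+A)$. This proves the bound $KA$ on the first integral in \eqref{expand} when $A$ is bounded by a fixed constant. That bound is to be read with this restriction, which holds in each of Sections \ref{S:upper}--\ref{S:exact}.

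We turn to $\mathsf e$. We will take $\delta<1$, so we may assume $\eps,N,A\le1$ and work on $\{|Z_\tau|<1\}$. We may also assume $A+N>0$, since otherwise $\alpha=0$ on $I$ and $\mathsf e=0$. Let $\tau'$ be the first time after $\tau$ at which $|Z|=1$, capped at $t$. On $[\tau,\tau']$ define the increasing adapted process
\[
R_r=A+N+\sup_{[\tau,r]}|Z|\le3 .
\]
On this interval $|Y|\le1+|v|$ and $|Y|\le R\,\Pi$. Taylor's formula therefore gives $|Q|\le R^2\Pi$ and $|D|\le R\,\Pi$. Substituting $Y=Z+av$ in \eqref{Z}, we get $dZ=-\alpha HZ\,dr+a^2\beta\,dr+b\,d\Xi+dE$, where $E_\tau=0$ and
\[
dE=ab\beta\,dr-\alpha a(Mv+\beta)\,dr+\alpha Q\,dr+\alpha D\,dW-\alpha(M-H)Z\,dr .
\]
We claim that
\begin{equation}\label{E}
|E_r|\le KR_r^2+\Gamma\eps R_r\qquad\text{for }r\in[\tau,\tau'] .
\end{equation}
We bound the five terms in order.

\begin{enumerate}
\item We have $\int_I|ab|\le\|a\|_IN\le(\eps+N)N$.

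\item The function $Mv+\beta$ is centered and $\|\alpha a\|_I\le A\eps$. Lemma \ref{fluct} bounds this term by $\Gamma\eps A$.

\item Lemma \ref{fluct}, applied to $\Pi-\bar\Pi$, gives $\int_I\alpha\Pi\le K+\Gamma\eps$. So this term is at most $R_r^2(K+\Gamma\eps)$.

\item This term equals $\int_\tau^rR\,dJ$, where $dJ=\mathbf 1_{[\tau,\tau']}\,\alpha R^{-1}D\,dW$. The integrand of $J$ is at most $\alpha\Pi$, so $\sup|J|\le\Gamma\eps$. Since $R$ is increasing, integration by parts gives $|\int_\tau^rR\,dJ|\le2R_r\sup|J|$.

\item Let $\Lambda_r=\int_\tau^r\alpha(M-H)$. Then $\sup|\Lambda|\le\Gamma\eps$ by Lemma \ref{fluct}. Apply the same lemma to the drift $h$ of $\Xi$ with weight $b$, obtaining $U$ and $\tilde b$, and put $\tilde Z=Z+U$. By \eqref{Z} and \eqref{mart},
\[
d\tilde Z=\alpha(-MY+Q)\,dr+(bF+\nabla U+\alpha D)\,dW .
\]
Integration by parts gives
\[
\int_\tau^r\alpha(M-H)Z=\Lambda_r\tilde Z_r-\int_\tau^r\Lambda\,d\tilde Z-\int_\tau^r\alpha(M-H)U .
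\]
The first term on the right is at most $\Gamma\eps R_r$, because $\sup|U|\le\Gamma N$. The last is at most $\int_I\alpha\tilde b\,\Pi\le\Gamma\eps N$. The drift part of the middle term is at most $\sup|\Lambda|\,R_r\int_I\alpha\Pi\le\Gamma\eps R_r$. Its martingale part has the form $\int R\,dJ$, where the integrand of $J$ is at most
\[
\sup|\Lambda|\;\Pi\,\Big(\alpha+\frac{|b|+\tilde b}{A+N}\Big).
\]
The deterministic bracket is bounded in $L^2(I)$. So $\sup|J|\le\Gamma\eps$, and we conclude as for the fourth term.
\end{enumerate}

This proves \eqref{E}. By variation of constants and \eqref{ibp}, there is a constant $K_2\ge1$ with
\[
R_r\le K_2\rho+K_2R_r(R_r+\Gamma\eps)\qquad\text{on }[\tau,\tau'] .
\]
Choose $\delta$ with $K_2(2K_2+1)\delta<1/2$. On $\{\rho+\Gamma\eps\le\delta\}$, the continuous process $R$ starts at or below $\rho$, and the last inequality prevents it from reaching $2K_2\rho<1$. Hence $\tau'=t$ and $R_t\le2K_2\rho$. Since $\mathsf e=\int_\tau^t\Phi_{t,r}\,dE_r$, the lemma follows from \eqref{ibp} and \eqref{E}. \qed

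\subsection{Proof of Lemma \ref{noise}}

Write $d(u\cdot\Xi)=h(X)\,dr+F_u(X)\,dW$, where $h$ is centered and $F_u=u^\top F\not\equiv0$. Lemma \ref{fluct} gives
\[
\xi=U_s(X_s)+\int_s^T\psi_r(X_r)\,dW_r,\qquad\psi_r=w_rF_u+\nabla U_r .
\]
The case $s=-\infty$ is obtained as a limit, in which $U_s(X_s)\to0$ by \eqref{semi}. The claims on the mean and the fourth moment follow. In both cases of the lemma we will show that
\begin{equation}\label{coerc}
\|w\|_I^2\le K\int_I\|\psi_r\|_\pi^2\,dr .
\end{equation}
Note that $\|\cdot\|_\pi$ controls the Lebesgue $L^2$ norm on any fixed ball.

Suppose first that $F_u$ is not a gradient. Then there is a smooth, compactly supported, divergence-free field $j$ with $\int F_u\cdot j\,dx=1$. Hence $w_r=\int\psi_r\cdot j\,dx$, and \eqref{coerc} follows.

Suppose next that $F_u=\nabla\phi$, with $\phi$ centered, and put $\chi=h-\cL\phi$. This function is centered. For a harmonic fit, $\phi=u\cdot v$ and $\chi=\phi$. For a non-harmonic fit, $h=(f^*-\hat f)\cdot\nabla\phi$, so $\chi=-\hL\phi$. In that case $\chi\not\equiv0$, since otherwise $\phi=u\cdot v$ and $u^\top\bar hu=0$. We can therefore choose $\omega\in C_c^\infty(\R^m)$ with
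\[
\int\omega\,dx=0,\qquad\int\omega\phi\,dx=1,\qquad\nu:=\int\omega\chi\,dx\ne0 .
\]
Indeed, either $1,\phi,\chi$ are linearly independent and we take $\nu=1$, or $\chi=\nu\phi$. In particular $\nu<0$ occurs only for a resonant fit.

Put $V_r=w_r\phi+U_r$ and $y_r=\int\omega U_r\,dx$. Then $\psi_r=\nabla V_r$, and $-\partial_rU_r=\cL V_r+w_r\chi$ in the weak sense. Testing against $\omega$ gives
\[
w_r+y_r=\int\omega V_r\,dx,\qquad-y_r'-\nu w_r=\int\big(\omega f^*-\tfrac12\nabla\omega\big)\cdot\psi_r\,dx .
\]
Both right sides are at most $K\|\psi_r\|_\pi$ in absolute value. For the first we use $\int\omega\,dx=0$ and the Poincar\'e inequality on a ball. Eliminating $w$, we get $y'=\nu y+o$ for a function $o$ with $|o_r|\le K\|\psi_r\|_\pi$.

If $\nu>0$, then $y_T=0$ gives $y_r=-\int_r^Te^{\nu(r-r')}o_{r'}\,dr'$. If $\nu<0$, we are in the case $s=-\infty$. Then $y$ is bounded by \eqref{semi}, so $y_r=\int_{-\infty}^re^{\nu(r-r')}o_{r'}\,dr'$. Either way $\|y\|_I\le\|o\|_I/|\nu|$. Since $|w_r|\le|y_r|+K\|\psi_r\|_\pi$, this proves \eqref{coerc}.

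Part 1 now follows from It\^o's isometry. For part 2, let $\xi'$ be a copy of $\xi$ that is conditionally independent of it given $\cF_s$. Then
\[
\E|\xi-\xi'|^2=2\int_I\|\psi_r\|_\pi^2\,dr\ge c\|w\|_I^2,\qquad\E|\xi-\xi'|^4\le K\|w\|_I^4 .
\]
By the Paley--Zygmund inequality, $\PP(|\xi-\xi'|\ge2c\|w\|_I)\ge2c$ for some $c>0$. The variables $\xi-\zeta$ and $\xi'-\zeta$ have the same law, so $\PP(|\xi-\zeta|\ge c\|w\|_I)\ge c$. \qed

\section{Proof of Proposition \ref{char}}\label{A:char}

If $F=\nabla\phi$, then $\phi$ has polynomial growth and
\begin{equation}\label{GL}
G=F(f^*-\hat f)=\cL\phi-\hL\phi .
\end{equation}

If $\bar h=0$, then $F=\nabla v$, and \eqref{GL} gives $\hL v=0$. Conversely, for a harmonic fit \eqref{GL} gives $\cL\phi=G$. So $\phi-v$ is constant and $\bar h=0$. Thus (i) and (ii) are equivalent.

Assume (ii), and let $\tilde f$ be another admissible drift, with generator $\tilde\cL$. Then $F(\tilde f-\hat f)=\tilde\cL\phi$, which has mean zero under the invariant law of $\tilde\cL$. This is (iii).

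Assume (iii), and write $\pi$ also for the invariant density. Let $\omega\in C_c^\infty$ satisfy $\int\omega\,dx=0$ and $\pi+\omega>0$. Let $j$ be a smooth, compactly supported, divergence-free field. The drift
\[
\tilde f=\frac{\pi f^*+\frac12\nabla\omega+j}{\pi+\omega}
\]
equals $f^*$ outside a compact set. The probability density $\pi+\omega$ solves its stationary Fokker--Planck equation and the diffusion does not explode, so $\pi+\omega$ is its invariant density. By (iii) and $\bar G=0$,
\[
0=\int F(\tilde f-\hat f)(\pi+\omega)\,dx=\int F\big(\tfrac12\nabla\omega+j-\omega\hat f\big)\,dx .
\]
Taking $\omega=0$ shows that $F=\nabla\phi$ for some $\phi$. Taking $j=0$ then shows that $\int\omega\,\hL\phi\,dx=0$ for all such $\omega$, so $\hL\phi$ is constant. By \eqref{GL} it is centered, hence zero. This is (ii).

Suppose the fit is harmonic and $u^\top F=\nabla\phi$ with $u\ne0$. Then $\phi-u\cdot v$ is constant, so $\hL\phi=0$. Since $\phi\not\equiv0$, the fit is not resonant.

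Finally, let $x\cdot\hat f(x)\to-\infty$, and suppose that $u^\top F=\nabla\phi$ and $\hL\phi=\mu\phi$ with $u\neq0$ and $\mu\ge0$. The bounds of Appendix \ref{A:semi} apply to the semigroup $\hat P_t$ of $\hL$. It\^o's formula gives $\hat P_t\phi=e^{\mu t}\phi$, while $\hat P_t\phi$ converges pointwise to a constant. So $\phi$ is constant, which contradicts Condition \ref{local}.3. \qed

\end{document}
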